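\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vhat}{\hat v}
\newcommand{\ehat}{\hat e}
\newcommand{\non}{n_{\mathrm{on}}}
\newcommand{\Tpi}{T_\pi}
\newcommand{\Ppi}{P_\pi}
\newcommand{\That}{\widehat T_\pi}
\newcommand{\PiE}{\Pi_{\ehat}}
\newcommand{\wpi}{w_\pi}
\newcommand{\what}{\widehat w_\pi}
\newcommand{\BE}{\varepsilon_{\mathrm{BE}}}
\newcommand{\eapp}{\varepsilon_{\mathrm{approx}}}
\newcommand{\eon}{\varepsilon_{\mathrm{on}}}
\newcommand{\Cocc}{C_{\mathrm{occ}}}
\newcommand{\CTV}{C_{\mathrm{TV}}}
\newcommand{\Crate}{C_{\mathrm{rate}}}
\newcommand{\cbin}{c_{\mathrm{bin}}}
\newcommand{\term}[1]{(\mathrm{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
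\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{An Elementary Proof of the Finite-Sample Bound\\
for Error-Guided Bellman Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Morimura (2026), which bounds the estimation error of Error-Guided Bellman Calibration (GBC).
The algorithm reuses one sample in every iteration, and the existing proof handles this reuse with localized empirical-process theory.
We show that Hoeffding's inequality and two union bounds are enough.
The sampling error of an update is convex in the current vector of $B$ bin corrections, so only the $2^B$ vertices of a cube need to be checked.
At each vertex, a single joint tail bound covers all bins, including rare and empty ones.
The resulting proof is self-contained, uses the original assumptions, and applies to both Monte Carlo and temporal-difference training of the error model.
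It also gives an explicit constant and removes both logarithmic overheads: with $n$ calibration transitions, the statistical term has order $\sqrt{(B+\log(1/\delta))/n}$ for any number of iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

A value predictor learned from logged data can often be improved without retraining it.
Bellman calibration \citep{vdlk} does so by sorting states into bins according to the prediction and repeatedly averaging a doubly robust Bellman target in each bin.
Error-Guided Bellman Calibration (GBC), due to \citet{morimura}, forms the bins from a learned model of the prediction error and fits an additive correction on them.
Its main guarantee \citep[Theorem~14]{morimura} bounds the final error by five terms, which account for refinement, binning, sampling, nuisance estimation, and early stopping.

Four of these terms have short deterministic proofs.
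The difficulty is in the sampling term, because each iterate depends on the very transitions that are used to update it.
The original proof controls this dependence through a product class of functions, its uniform entropy, and a local maximal inequality.

We work with the bin means directly and rely on two observations.
First, a bin mean is affine in the previous correction, so the total squared error is largest at a vertex of the cube of possible corrections.
Second, if bin $j$ holds $N_j$ observations and observation $i$ falls in bin $J_i$, then Hoeffding's bounds for the different bins multiply as
\[
  \prod_{j}\exp(-2N_jt_j^2)=\prod_{i}\exp(-2t_{J_i}^2).
\]
The factors on the right are independent, so the random bin counts can be averaged out exactly.
We never have to show that a bin is well populated.

This note makes two contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{A simpler proof.} One short lemma on bin means (Lemma~\ref{lem:bins}) replaces the whole empirical-process argument. With it we prove the main theorem in full (Theorem~\ref{thm:main}). No result on Bellman calibration is assumed.
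\item \textbf{A sharper bound.} The $\log(n/B)$ and $\log K$ of the original statistical term disappear, where $K$ is the number of iterations, and its constant becomes explicit.
\end{itemize}

\paragraph{Related work.}
The theorem is due to \citet{morimura}, whose sampling analysis adapts that of \citet{vdlk}; Section~\ref{sec:compare} compares it with ours.
Our deterministic steps (Propositions~\ref{prop:decomp} and~\ref{prop:refine}) condense Morimura's arguments and are not new.
Contraction under a stationary distribution is classical \citep{tvr}, and the bias identity~\eqref{eq:bias} is that of \citet{vdlk}.
Earlier treatments of sample reuse in fitted value iteration \citep{munos} and of piecewise-constant Bellman updates \citep{xie} use covering numbers.
The ingredients of Lemma~\ref{lem:bins} also have precedents.
Conditioning on bin membership is standard in histogram calibration \citep{gupta}.
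A union bound over the vertices of a cube underlies the $L^1$ deviation inequality of \citet{weissman}.
Passing from a joint tail bound to a bound on a sum is an idea we take from \citet[Lemma~8]{magureanu}; they use stochastic ordering, while we round to integers.

\section{Setup}\label{sec:setup}

\paragraph{MDP and value function.}
Consider a Markov decision process with states in $\mathcal S$, finitely many actions, transition kernel $P$, bounded mean reward $r$, and discount $\gamma\in[0,1)$.
All functions are measurable.
For bounded $v$, put $q_v:=r+\gamma Pv$.
The target policy $\pi$ has state transition operator $\Ppi$ and Bellman operator $(\Tpi v)(s):=\sum_a\pi(a\mid s)q_v(s,a)$.
Its value function $v_0$ is the bounded solution of $v_0=\Tpi v_0$.

\paragraph{Data and base predictor.}
We are given a predictor $\vhat$, with error $e:=v_0-\vhat$, and an error model $\ehat:\mathcal S\to\R$ fitted on $\non$ on-policy observations.
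The function estimated by $\ehat$ is
\[
  f^*:=\begin{cases}
  e&\text{under Monte Carlo (MC) training},\\
  (I-\gamma\Ppi)e&\text{under temporal-difference (TD) training}.
  \end{cases}
\]
The calibration sample consists of $n$ copies $O_1,\dots,O_n$ of a transition $O=(S,A,R,S')$.
Here $S\sim\rho$, $A\sim b(\cdot\mid S)$, $\E[R\mid S,A]=r(S,A)$, and $S'\sim P(\cdot\mid S,A)$.
The behavior policy $b$ covers $\pi$, so that $\pi=\wpi b$ for an importance ratio $\wpi$.
The $L^2(\nu)$ norm is $\|\cdot\|_\nu$, and $\|\cdot\|_{\rho,b}$ is the $L^2$ norm under the law of $(S,A)$.
Throughout, $\delta\in(0,1)$.

\paragraph{Doubly robust target.}
From estimates $\hat r$, $\hat P$, and $\what$, form $\hat q_v:=\hat r+\gamma\hat Pv$ and
\[
  \That(v)(O):=\sum_a\pi(a\mid S)\hat q_v(S,a)
  +\what(A\mid S)\big[R+\gamma v(S')-\hat q_v(S,A)\big].
\]

\paragraph{Bins and projections.}
Fix a partition $I_1,\dots,I_B$ of $\R$.
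Let $J(s)$ be the index $j$ with $\ehat(s)\in I_j$, and let $p_j:=\rho(J=j)$.
For $\theta\in\R^B$, write $\theta_J$ for the function $s\mapsto\theta_{J(s)}$.
Let $\PiE$ and $\Pi_B$ denote conditional expectation under $\rho$ given $\ehat(S)$ and given $J(S)$, respectively.
Both are orthogonal projections in $L^2(\rho)$.
On a bin with $p_j=0$, let $\Pi_B$ average against any fixed probability measure, so that $\Pi_B$ is a Markov operator.

\section{Error-Guided Bellman Calibration}\label{sec:gbc}

\subsection{Algorithm}

For a vector of corrections $\theta\in\R^B$, define
\[
  Y_\theta(O):=\That(\vhat+\theta_J)(O)-\vhat(S).
\]
Let $J_i:=J(S_i)$ and $N_j:=\#\{i:J_i=j\}$.
When $N_j>0$ and $p_j>0$, the sample and population means of $Y_\theta$ in bin $j$ are
\[
  \hat m_j(\theta):=\frac1{N_j}\sum_{i:J_i=j}Y_\theta(O_i),
  \qquad
  m_j(\theta):=\E[Y_\theta(O)\mid J(S)=j];
\]
the second definition needs only $p_j>0$.
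GBC starts at $\theta^{(0)}=0$ and, for $\ell=0,\dots,K-1$, sets
\begin{equation}\label{eq:update}
  \theta^{(\ell+1)}_j:=\hat m_j(\theta^{(\ell)})\qquad\text{whenever }N_j>0.
\end{equation}
Its iterates are $\vhat^{(\ell)}:=\vhat+\theta^{(\ell)}_J$, and it returns $\vhat^{(K)}$.
On bins with $N_j=0$ we allow any values consistent with condition C1 below.
A bin that contains no state of $\mathcal S$ has no effect on the iterates, and we set its coordinate to zero.

\subsection{Comparison with the Original Analysis}\label{sec:compare}

\citet[Theorem~15 and Lemma~17]{morimura} treats~\eqref{eq:update} as a least-squares fit.
Its normal equations reduce the squared error to an empirical process indexed by a test function and two iterates.
That proof then bounds the covering numbers of the index class, evaluates an entropy integral and a critical radius, invokes a local maximal inequality from \citet{vdlk}, and solves a quadratic inequality.
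We bound $\hat m(\theta)-m(\theta)$ itself, and none of those steps is needed.
Our only concentration tool is the inequality of \citet[Theorem~2]{hoeffding}: if $\bar X$ is the mean of $N$ independent random variables with values in $[-D,D]$, then
\begin{equation}\label{eq:hoeffding}
  \Prob\big(|\bar X-\E\bar X|\ge 2Dt\big)\le2\exp(-2Nt^2)\qquad(t\ge0).
\end{equation}

\section{Theory}\label{sec:theory}

We reduce the estimation error to a refinement error and a one-step error (Section~\ref{sec:decomp}), bound the former (Section~\ref{sec:refine}), and then bound the latter to reach the main theorem (Section~\ref{sec:finite}).
Appendix~\ref{app:proofs} contains all proofs.
The following conditions, taken from \citet{morimura}, are in force from now on.
\begin{description}
\item[C1.] The quantities $R,r,\hat r,\wpi,\what,\vhat,\ehat$ and, almost surely, the iterates $\vhat^{(0)},\dots,\vhat^{(K)}$ are uniformly bounded in absolute value by a constant $M>0$.
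\item[C2.] The transitions $O_1,\dots,O_n$ are i.i.d.\ and independent of the training data for $\vhat,\ehat,\hat r,\hat P,\what$.
\item[C3.] The operator $\hat P$ is linear, with $\|\hat Ph\|_\infty\le L\|h\|_\infty$ for a constant $L$ and all bounded $h$.
\item[C4.] The Markov operator $\Pi_B\Ppi$ has a stationary distribution $\mu_B$ such that $\|h\|_{\mu_B}\le\kappa_B\|h\|_\rho$ for all $h$, where $\kappa_B<\infty$.
\end{description}

\subsection{Calibration-Refinement Decomposition}\label{sec:decomp}

With exact targets and exact bin means, one update would apply the map $T_Bv:=\vhat+\Pi_B(\Tpi v-\vhat)$.
It satisfies
\begin{equation}\label{eq:TB}
  T_Bv-T_Bv'=\gamma\,\Pi_B\Ppi(v-v'),\qquad v_0-T_Bv_0=(I-\Pi_B)e.
\end{equation}
By the first identity, $T_B$ contracts the supremum norm, so it has a unique bounded fixed point $v_B$.

\begin{proposition}[Error propagation]\label{prop:decomp}
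Let $\eta:=\max_{0\le\ell<K}\|\vhat^{(\ell+1)}-T_B\vhat^{(\ell)}\|_\rho$. Then
\[
  \|\vhat^{(K)}-v_0\|_{\mu_B}
  \le\frac{\kappa_B}{1-\gamma}\Big(\|(I-\Pi_B)e\|_\rho+\eta\Big)
  +\gamma^K\|\vhat-v_B\|_{\mu_B}.
\]
\end{proposition}

\subsection{Refinement Error Bounds}\label{sec:refine}

The remaining assumptions of the original theorem serve to control $\|(I-\Pi_B)e\|_\rho$.

\begin{assumption}[Bins]\label{ass:bins}
The sets $I_j$ are intervals with $p_j\le\cbin/B$.
Moreover, $\PiE e=\psi\circ\ehat$ $\rho$-almost everywhere for some $\psi$ whose total variation on the range of $\ehat$ is at most $\CTV$.
\end{assumption}

\begin{assumption}[Occupancy coverage, TD training only]\label{ass:occ}
The distribution $d:=(1-\gamma)\sum_{t\ge0}\gamma^t\rho\Ppi^t$ satisfies $\|h\|_d\le\sqrt{\Cocc}\,\|h\|_\rho$ for all $h$.
\end{assumption}

\begin{assumption}[Low-dimensional structure and error-model rate]\label{ass:low}
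For some $\phi:\mathcal S\to\R^k$ and some $\beta$-H\"older $g:\R^k\to\R$, we have $\|f^*-g\circ\phi\|_\rho\le\eapp$ and, with probability at least $1-\delta$,
\[
  \|\ehat-g\circ\phi\|_\rho^2\le\Crate\,\non^{-2\beta/(2\beta+k)}+\sigma^2/\non,
\]
where $\sigma^2$ is a bound on the conditional variance of the training target.
\end{assumption}

The TD bound involves the inherent Bellman error
\[
  \BE:=\sup\big\{\|(I-\PiE)\Ppi u\|_\rho:\ u\text{ is a function of }\ehat,\ \|u\|_\infty\le1\big\}.
\]

\begin{proposition}[Refinement]\label{prop:refine}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under Assumption~\ref{ass:bins},
$\|(I-\Pi_B)e\|_\rho\le\|(I-\PiE)e\|_\rho+\tfrac12\CTV\sqrt{\cbin/B}$.
\item We have $\|(I-\PiE)e\|_\rho\le\|\ehat-e\|_\rho$.
\item Under Assumption~\ref{ass:occ},
\[
  \|(I-\PiE)e\|_\rho\le\sqrt{\Cocc}\left[
  \frac{\|\ehat-(I-\gamma\Ppi)e\|_\rho}{1-\gamma}
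  +\frac{\gamma\,\BE\|\ehat\|_\infty}{(1-\gamma)^2}\right].
\]
\end{enumerate}
\end{proposition}

\subsection{Finite-Sample Bounds}\label{sec:finite}

By C1, every $\theta^{(\ell)}$ lies in the cube $\Theta:=[-2M,2M]^B$.
By C3, $Y_\theta$ is affine in $\theta$.
For $\theta\in\Theta$, the function $v=\vhat+\theta_J$ has $|v|\le3M$ and $|\hat q_v|\le(1+3L)M$, whence
\[
  |Y_\theta|\le D:=(2+3L)M+(5+3L)M^2.
\]
We rescale the error in each bin to $[0,1]$ and charge an empty bin the largest possible error:
\[
  Z_j(\theta):=\begin{cases}
  |\hat m_j(\theta)-m_j(\theta)|/(2D),&N_j>0,\\
  1,&N_j=0.
  \end{cases}
\]
Bins with $p_j=0$ almost surely fall under the second case.

\begin{lemma}[Uniform accuracy of bin means]\label{lem:bins}
With probability at least $1-\delta$,
\[
  \max_{\theta\in\Theta}\ \sum_{j=1}^Bp_jZ_j(\theta)^2\le\frac{9B+3\log(1/\delta)}{n}.
\]
\end{lemma}

This event does not refer to the iterates, so it serves for all $K$ updates at once.

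\begin{theorem}[Estimation error for a given error model]\label{thm:given}
Under C1--C4, with probability at least $1-\delta$,
\[
  \|\vhat^{(K)}-v_0\|_{\mu_B}
  \le\frac{\kappa_B}{1-\gamma}\|(I-\Pi_B)e\|_\rho+\term{S_0}+\term N+\term I,
\]
where
\begin{align*}
  \term{S_0}&:=\frac{6D\kappa_B}{1-\gamma}\sqrt{\frac{B+\log(1/\delta)}{n}},
  \qquad \term I:=\gamma^K\|\vhat-v_B\|_{\mu_B},\\
  \term N&:=\frac{\kappa_B}{1-\gamma}\max_{0\le\ell<K}
  \big\|(\what-\wpi)(\hat q_{\vhat^{(\ell)}}-q_{\vhat^{(\ell)}})\big\|_{\rho,b}.
\end{align*}
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Assume C1--C4 and Assumptions~\ref{ass:bins} and~\ref{ass:low}.
For TD training, assume also Assumption~\ref{ass:occ}.
Then, with probability at least $1-2\delta$,
\[
  \|\vhat^{(K)}-v_0\|_{\mu_B}\le\term R+\term W+\term{S_0}+\term N+\term I,
  \qquad
  \term W:=\frac{\kappa_B\CTV}{2(1-\gamma)}\sqrt{\frac{\cbin}{B}}.
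\]
Here, with $\eon:=\sqrt{\Crate}\,\non^{-\beta/(2\beta+k)}+\sigma/\sqrt{\non}+\eapp$,
\[
  \term R:=\begin{cases}
  \dfrac{\kappa_B\,\eon}{1-\gamma}&\text{for MC training},\\[3ex]
  \kappa_B\sqrt{\Cocc}\left[\dfrac{\eon}{(1-\gamma)^2}
  +\dfrac{\gamma\,\BE\|\ehat\|_\infty}{(1-\gamma)^3}\right]&\text{for TD training}.
  \end{cases}
\]
\end{theorem}

These results imply Theorems~13 and~14 of \citet{morimura}, respectively.
Those theorems assume $B\le n/2$ and have the same terms as ours, except that $\term{S_0}$ is replaced by
\[
  \term S=\frac{C\kappa_B}{1-\gamma}\left[\sqrt{\frac Bn\log\frac nB}+\sqrt{\frac{\log(K/\delta)}{n}}\right]
\]
for an unspecified $C=C(M,L)$.
Since $\log(n/B)\ge\log2$, $K\ge1$, and $6/\sqrt{\log2}<8$, we have $\term{S_0}\le\term S$ with $C=8D$.
For fixed $\delta$ and bounded $\kappa_B$, the choice $B\asymp\sqrt n$ now gives $\term W+\term{S_0}=O(n^{-1/4})$, where the original bound gave $O((\log n/n)^{1/4})$.

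\section{Conclusion}\label{sec:conclusion}

The finite-sample guarantee for GBC does not require empirical-process theory.
Convexity deals with the reuse of the sample, and a product of Hoeffding bounds deals with the random bin counts.
The same argument yields a smaller statistical term that does not depend on the number of iterations.

\paragraph{Limitations.}
We keep the hypotheses of the original theorem, among them bounded iterates and an assumed rate for the error model.
Our argument uses both the fixed partition and the linearity of $\hat P$.
It therefore does not cover the data-dependent bins or the nonlinear maps $v\mapsto\hat q_v$ that \citet{vdlk} consider for ordinary Bellman calibration.

\appendix

\section{Proofs}\label{app:proofs}

Except in Appendix~\ref{app:main}, we condition on the training data.
By C2, this fixes $\vhat,\ehat,\hat r,\hat P,\what$ and leaves the $O_i$ i.i.d.
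Averaging over the training data preserves each probability bound.

\subsection{Proof of Proposition~\ref{prop:decomp}}

Jensen's inequality gives $(\Pi_B\Ppi h)^2\le\Pi_B\Ppi(h^2)$ for bounded $h$.
Integrating against the stationary distribution $\mu_B$ and using~\eqref{eq:TB}, we see that $T_B$ is a $\gamma$-contraction in $\|\cdot\|_{\mu_B}$.
Since $T_Bv_B=v_B$, the triangle inequality, \eqref{eq:TB}, and C4 yield
\begin{align*}
  \|v_0-v_B\|_{\mu_B}&\le\kappa_B\|(I-\Pi_B)e\|_\rho+\gamma\|v_0-v_B\|_{\mu_B},\\
  \|\vhat^{(\ell+1)}-v_B\|_{\mu_B}&\le\kappa_B\,\eta+\gamma\|\vhat^{(\ell)}-v_B\|_{\mu_B}.
\end{align*}
Rearrange the first line, iterate the second from $\vhat^{(0)}=\vhat$, and add the two bounds. \qed

\subsection{Proof of Proposition~\ref{prop:refine}}

A projection is a best approximation, so in each part it suffices to exhibit one good approximation to $e$.

(a) Let $c_j$ and $\omega_j$ be the midpoint and length of the smallest closed interval that contains the values of $\psi\circ\ehat$ on $\{J=j\}$, both zero if this set is empty.
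The $I_j$ are disjoint intervals, so $\sum_j\omega_j\le\CTV$.
Hence
\[
  \|\PiE e-c_J\|_\rho^2\le\sum_jp_j\,\omega_j^2/4\le\cbin\CTV^2/(4B).
\]
Now approximate $e$ by $c_J$ and use the triangle inequality.

(b) Approximate $e$ by $\ehat$.

(c) Draw $S\sim\rho$ and $S^+\sim\Ppi(\cdot\mid S)$.
Let $Q$ be the conditional law of $\ehat(S^+)$ given $\ehat(S)$, viewed as a Markov kernel on $[-\|\ehat\|_\infty,\|\ehat\|_\infty]$.
By the tower property, $(Qh)\circ\ehat$ is a version of $\PiE\Ppi(h\circ\ehat)$ for bounded $h$, and we use this version.
Approximate $e$ by $u:=\sum_{t\ge0}\gamma^t(Q^t\mathrm{id})\circ\ehat$, where $\mathrm{id}(x)=x$.
Then $\|u\|_\infty\le\|\ehat\|_\infty/(1-\gamma)$ and $u=\ehat+\gamma\PiE\Ppi u$, so
\[
  f:=(I-\gamma\Ppi)(e-u)=\big[(I-\gamma\Ppi)e-\ehat\big]+\gamma(I-\PiE)\Ppi u.
\]
The last summand has $L^2(\rho)$ norm at most $\gamma\BE\|\ehat\|_\infty/(1-\gamma)$.
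Since $e-u$ is bounded, $e-u=\sum_{t\ge0}\gamma^t\Ppi^tf$.
Jensen's inequality for the Markov operator $(1-\gamma)\sum_t\gamma^t\Ppi^t$ then gives
\[
  (1-\gamma)\|e-u\|_\rho\le\|f\|_d\le\sqrt{\Cocc}\,\|f\|_\rho,
\]
and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:bins}}

\emph{Step 1 (Joint tail).}
Fix $\theta\in\Theta$ and $t\in[0,1]^B$, and abbreviate $Z_j=Z_j(\theta)$.
Given $J_1,\dots,J_n$, the observations are independent, and those in bin $j$ have $\E[Y_\theta(O_i)\mid J_1,\dots,J_n]=m_j(\theta)$.
Thus the events $\{Z_j\ge t_j\}$ are conditionally independent.
Each has conditional probability at most $2\exp(-2N_jt_j^2)$, by~\eqref{eq:hoeffding} if $N_j>0$ and trivially if $N_j=0$.
Multiplying these bounds and averaging over the i.i.d.\ labels,
\begin{align}
  \Prob(Z_j\ge t_j\text{ for all }j)
  &\le2^B\,\E\prod_{i=1}^n\exp(-2t_{J_i}^2)
  =2^B\Big(\sum_jp_j\exp(-2t_j^2)\Big)^n\notag\\
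  &\le2^B\exp\Big(-\frac{2n}3\sum_jp_jt_j^2\Big).\label{eq:joint}
\end{align}
The last step uses $\exp(-2y)\le1-2y/3$ on $[0,1]$ and then $1-y\le\exp(-y)$.

\emph{Step 2 (Rounding).}
Let $U_j:=\lfloor np_jZ_j^2/3\rfloor$, and write $|U|:=\sum_jU_j$.
If $a\in\mathbb Z_{\ge0}^B$ is a possible value of $U$, set $t_j:=\sqrt{3a_j/(np_j)}$, with $t_j:=0$ when $p_j=0$.
Then $t\in[0,1]^B$, and $U=a$ forces $Z_j\ge t_j$ for all $j$.
So~\eqref{eq:joint} gives $\Prob(U=a)\le2^B\exp(-2|a|)$.
Consequently, for $x\ge0$,
\begin{align}
  \Prob\Big(n\sum_jp_jZ_j^2>3(B+x)\Big)
  &\le\Prob(|U|>x)
  \le2^B\exp(-x)\sum_{a\in\mathbb Z_{\ge0}^B}\exp(-|a|)\notag\\
  &=\Big(\frac2{1-\exp(-1)}\Big)^B\exp(-x).\label{eq:sum}
\end{align}

\emph{Step 3 (Vertices).}
For every sample, each $Z_j(\theta)^2$ is constant or is the square of an affine function of $\theta$.
Therefore $\sum_jp_jZ_j(\theta)^2$ is convex and attains its maximum over $\Theta$ at one of the $2^B$ vertices.
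Apply~\eqref{eq:sum} at each vertex with $x=2B+\log(1/\delta)$.
Since $4/(1-\exp(-1))<\exp(2)$, the failure probabilities sum to at most $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:given}}

For a fixed bounded $v$, let $\Delta_v(s):=\E[\That(v)(O)\mid S=s]-(\Tpi v)(s)$.
Because $\E[R+\gamma v(S')\mid S,A]=q_v(S,A)$ and $\pi=\wpi b$, we have, with arguments suppressed,
\begin{equation}\label{eq:bias}
  \Delta_v=\sum_a\big[\pi\hat q_v+b\,\what(q_v-\hat q_v)-\pi q_v\big]
  =\sum_ab\,(\wpi-\what)(\hat q_v-q_v).
\end{equation}
By Jensen's inequality, $\|\Pi_B\Delta_v\|_\rho\le\|(\what-\wpi)(\hat q_v-q_v)\|_{\rho,b}$.
For $v=\vhat+\theta_J$, the tower property gives $\vhat+m_J(\theta)=T_Bv+\Pi_B\Delta_v$ on all bins with $p_j>0$.
These are deterministic statements about every $\theta$, so we may substitute $\theta^{(\ell)}$ to obtain, $\rho$-almost everywhere,
\[
  \vhat^{(\ell+1)}-T_B\vhat^{(\ell)}
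  =\big[\theta^{(\ell+1)}_J-m_J(\theta^{(\ell)})\big]+\Pi_B\Delta_{\vhat^{(\ell)}}.
\]
On bin $j$, the bracket has absolute value at most $2DZ_j(\theta^{(\ell)})$.
This follows from~\eqref{eq:update} if $N_j>0$, and from $2M+D\le2D$ if $N_j=0$.
Hence, on the event of Lemma~\ref{lem:bins}, for all $\ell<K$,
\[
  \|\vhat^{(\ell+1)}-T_B\vhat^{(\ell)}\|_\rho
  \le6D\sqrt{\frac{B+\log(1/\delta)}n}
  +\big\|(\what-\wpi)(\hat q_{\vhat^{(\ell)}}-q_{\vhat^{(\ell)}})\big\|_{\rho,b}.
\]
Inserting this into Proposition~\ref{prop:decomp} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Assumption~\ref{ass:low}, the triangle inequality, and $\sqrt{x+y}\le\sqrt x+\sqrt y$ show that $\|\ehat-f^*\|_\rho\le\eon$ with probability at least $1-\delta$.
On that event, apply Proposition~\ref{prop:refine}(a), followed by part (b) for MC training or part (c) for TD training.
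The result is
\[
  \frac{\kappa_B}{1-\gamma}\|(I-\Pi_B)e\|_\rho\le\term R+\term W.
\]
With probability at least $1-2\delta$, this inequality and that of Theorem~\ref{thm:given} hold together. \qed

\end{document}
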